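# A short proof of the limit theorem for the Sharpe ratio in long-memory stochastic volatility models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Sharpe ratio has to be estimated from data, and persistent volatility can slow the estimation down. For returns given by a summable linear filter of a stochastic volatility sequence, Ho (2006) showed that the error is asymptotically normal. The rate is $\sqrt n$ when the log-volatility has short memory and is slower when it has long memory. His proof uses repeated $m$-dependent approximation in the first case and the expansion theorem of Ho and Hsing in the second. We derive both cases from one elementary fact: each martingale projection of the squared volatility is a product of two independent factors, one asymptotically linear and the other asymptotically constant. Only textbook limit theorems are quoted. The proof needs only a finite fourth moment of the returns, so the sub-Gaussian and zero-skewness hypotheses of the original theorem are removed.

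## 1. Introduction

Asset returns are nearly uncorrelated, but their magnitudes stay correlated over long horizons. Breidt, Crato and de Lima [2] and Harvey [4] described this by the long-memory stochastic volatility (LMSV) model

$$r_t=v_t\varepsilon_t,\qquad v_t=\delta e^{x_t},\tag{1.1}$$

where $\delta>0$ and the log-volatility is a linear process

$$x_t=\sum_{i=0}^\infty a_iz_{t-i},\qquad \sum_i a_i^2<\infty .\tag{1.2}$$

Here $\{z_t\}$ and $\{\varepsilon_t\}$ are independent iid sequences with mean 0 and variance 1, not necessarily Gaussian. The process $x_t$ has *short memory* if $\sum_i|a_i|<\infty$. It has *long memory* if $a_i\sim Ci^{-\beta}$ with $C\ne0$ and $1/2<\beta<1$.

Lo [8] studied the sample Sharpe ratio in settings where the usual $\sqrt n$ theory applies. Ho [5] considered linear filters of (1.1) and found that the memory of $x_t$ determines the rate. For short memory, he approximates four sums by $m$-dependent ones and argues that the three which make up the sample variance are asymptotically independent. For long memory, the central step replaces $\sum v_t^2$, after centering, by a multiple of $\sum x_t$. This step is quoted from the general theory of Ho and Hsing [6].

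The purpose of this paper is to prove Ho's theorem, including that central step, from the single estimate (2.3) below. The estimate follows from dominated convergence, and no rate is needed in it. The proof uses no $m$-dependent approximation, asymptotic independence, higher-order expansion or covariance asymptotics.

The ingredients have well-known precedents.

- Summability of martingale projections is Hannan's [3] criterion for the central limit theorem.
- Projections were applied to long-memory functionals by Ho and Hsing [6]. Comparing each projection with its linear part is also the method of Wu [13].
- The factorization of exponential moments of a linear process is standard for EGARCH models (Nelson [9]). The closest work on the unfiltered model is that of Surgailis and Viano [12], who obtain covariance asymptotics and partial-sum limit theorems for powers of such processes.
- The splitting (3.8) is that of [5, (3.11)]; see also Phillips and Solo [11].
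- The removal of lags in (3.9) is a variant of Lemma 1 of Peligrad and Utev [10].

None of these results is assumed here. Our contribution is to notice that, for the exponential function, the product formula reduces the analytic work in both memory regimes to a few lines.

Section 2 treats the volatility of the unfiltered model. Section 3 introduces the filter, and states and proves the theorem.

## 2. LMSV models: the unfiltered case

Let $\mathcal F_t=\sigma(z_s,\varepsilon_s:s\le t)$, let $\|\cdot\|$ be the $L^2$ norm, and write $S_n(X)=\sum_{t=1}^nX_t$. Every sequence $X_t$ below is a fixed function of $(z_{t-i},\varepsilon_{t-i})_{i\ge0}$, so it is stationary and ergodic. We call it an *m.d. sequence* if $X_0\in L^2$ and $E(X_t|\mathcal F_{t-1})=0$. In that case $\|S_n(X)\|=\sqrt n\,\|X_0\|$. Besides the ergodic theorem, we use three classical facts.

- **(A)** If $X\in L^2$, then $E(X|\mathcal F_{-i})\to EX$ in $L^2$ as $i\to\infty$ (reverse martingale convergence and the zero-one law).
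- **(B)** If $\sum_sc_{n,s}^2\to\tau^2$ and $\sup_s|c_{n,s}|\to0$, then $\sum_sc_{n,s}z_s\xrightarrow{d}N(0,\tau^2)$ (Lindeberg's theorem).
- **(C)** For a stationary ergodic m.d. sequence, $n^{-1/2}S_n(X)\xrightarrow{d}N(0,EX_0^2)$ (Billingsley [1], Ibragimov [7]).

**The basic estimate.** Assume $Ee^{4x_0}<\infty$. Put $\sigma^2=Ev_0^2$ and

$$u_t=\frac{v_t^2}{\sigma^2}-1,\qquad D^{(i)}_t=E(u_{t+i}|\mathcal F_t)-E(u_{t+i}|\mathcal F_{t-1}),\quad i\ge0 .$$

Each $D^{(i)}$ is an m.d. sequence. Telescoping and (A) give

$$u_t=\sum_{i=0}^\infty D^{(i)}_{t-i}\quad\text{in }L^2.\tag{2.1}$$

The variable $1+u_i$ is a product of three independent positive factors: a function of $z_1,\dots,z_i$, the variable $e^{2a_iz_0}$, and an $\mathcal F_{-1}$-measurable variable. Each factor is in $L^2$ because the product is. Integrating out the first factor, and then the second, we obtain

$$D_0^{(i)}=\Big(\frac{e^{2a_iz_0}}{Ee^{2a_iz_0}}-1\Big)\,E(1+u_i|\mathcal F_{-1}).\tag{2.2}$$

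We claim that

$$\|D_0^{(i)}-2a_iz_0\|=o(|a_i|)\qquad(i\to\infty).\tag{2.3}$$

Indices with $a_i=0$ can be ignored, since the left side then vanishes. Let $g_i=e^{2a_iz_0}-1-2a_iz_0\in L^2$. By convexity, $(e^{sz}-1-sz)/|s|$ decreases to 0 as $s$ approaches 0 from either side. Since $a_i\to0$, the variables $g_i/|a_i|$ tend to 0 pointwise. Those with $a_i>0$ are dominated by the one with the largest $a_i$, and those with $a_i<0$ by the one with the smallest $a_i$. Dominated convergence gives $\|g_i\|=o(|a_i|)$.

The first factor in (2.2) is therefore

$$\frac{2a_iz_0+g_i-Eg_i}{1+Eg_i}=2a_iz_0+o(|a_i|)\quad\text{in }L^2.$$

The second factor is independent of $z_0$, and it tends to 1 in $L^2$ by (A) and stationarity. The $L^2$ norm is multiplicative on independent variables, so (2.3) follows.

**Partial sums under long memory.** Let $1/2<\beta<1$. If $c_i=0$ for $i<0$ and $i^\beta c_i\to L\in\mathbb R$, then

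$$n^{2\beta-3}\sum_{s\le n}\Big(\sum_{t=1}^nc_{t-s}\Big)^2
=\int_{-\infty}^1\Big(\int_0^1n^\beta c_{\lceil nq\rceil-\lceil np\rceil}\,dq\Big)^2dp\ \longrightarrow\ L^2\kappa^2,\tag{2.4}$$

where $\kappa>0$ is defined by

$$\kappa^2=\int_{-\infty}^1\Big(\int_{\max(p,0)}^1(q-p)^{-\beta}dq\Big)^2dp .$$

This is again dominated convergence. Since $c_i=O((i+1)^{-\beta})$, the inner integrand is bounded by a constant times $|q-p|^{-\beta}$. The function $p\mapsto\int_0^1|q-p|^{-\beta}dq$ is bounded and is $O(|p|^{-\beta})$ at $-\infty$, so it is square integrable.

Now let $a_i\sim Ci^{-\beta}$. By (2.3), $\rho_i:=\|D_0^{(i)}-2a_iz_0\|=o(i^{-\beta})$. Set $a_i=\rho_i=0$ for $i<0$. Subtract twice (1.2) from (2.1), sum over $t$, and group the terms by $s=t-i$. Different groups are orthogonal, so (2.4) with $L=0$ gives

$$\|S_n(u)-2S_n(x)\|^2\le\sum_{s\le n}\Big(\sum_{t=1}^n\rho_{t-s}\Big)^2=o(n^{3-2\beta}).\tag{2.5}$$

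The weights in $S_n(x)=\sum_{s\le n}(\sum_{t=1}^na_{t-s})z_s$ are $O(n^{1-\beta})$ uniformly in $s$. Hence (2.4) with $L=C$, (B) and (2.5) give

$$\|S_n(u)\|=O(n^{3/2-\beta}),\qquad n^{\beta-3/2}S_n(u)\xrightarrow{d}N(0,4C^2\kappa^2).\tag{2.6}$$

The limit law for the Sharpe ratio of $r_t$ itself, under either kind of memory, is the case $y_t=r_t$ of the next section.

## 3. Linear filters of LMSV models

Let the returns be

$$y_t=\sum_{j=0}^\infty b_jr_{t-j},\qquad 0<\sum_j|b_j|<\infty .\tag{3.1}$$

They have mean 0 and variance $\sigma_y^2=\sigma^2\sum_jb_j^2$. For a risk-free rate $r_f>0$, the Sharpe ratio and its estimator are

$$SR=-\frac{r_f}{\sigma_y},\qquad \widehat{SR}=\frac{W_n-r_f}{\hat\sigma_y},\tag{3.2}$$

where $W_n=n^{-1}S_n(y)$ and $\hat\sigma_y^2=n^{-1}\sum_{t=1}^n(y_t-W_n)^2$. We assume that $Er_0^4<\infty$, that is,

$$Ee^{4x_0}<\infty,\qquad E\varepsilon_0^4<\infty.\tag{3.3}$$

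**Theorem.** *Let $y_t$ be given by (1.1), (1.2) and (3.1), and let (3.3) hold.*

(i) *If $\sum_i|a_i|<\infty$, then*

$$\sqrt n\,(\widehat{SR}-SR)\xrightarrow{d}N(0,\xi_1^2),\tag{3.4}$$

*where $\xi_1^2=E\Delta_0^2<\infty$ and $\Delta_t$ is given in (3.10).*

(ii) *If $a_i\sim Ci^{-\beta}$ with $1/2<\beta<1$, then*

$$n^{\beta-1/2}(\widehat{SR}-SR)\xrightarrow{d}N\Big(0,\frac{r_f^2C^2\kappa^2}{\sigma_y^2}\Big).\tag{3.5}$$

This contains the theorem of [5]. That theorem assumes $Ee^{\eta x_0}\le e^{K\eta^2}$ for all $\eta>0$, which implies the first half of (3.3). In part (i) it also assumes $E\varepsilon_0^3=0$, which we do not need. The condition $E\varepsilon_0^4<\infty$ is tacit in [5], where it is used in (2.1), in (3.14) and in the limiting variance of $V_{n,1}$. The remark after the proof shows that both parts fail if it is simply omitted.

Two misprints in the statement in [5] have been corrected. The minus sign in $SR$ is missing there. Also, the factor in (3.5) is printed as $n^{\beta-3/2}$, which would make the left side tend to 0; the intended factor $n^{\beta-1/2}$ appears in [5, (2.3)].

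The limit in (ii) is written in [5] as $2Ee^{2x_0}\cdot N(0,\xi_2^2)$ for some constant $\xi_2$. Our result has this form with $\xi_2=r_f|C|\kappa/(2\sigma_yEe^{2x_0})$. Unlike the value computed in [5], this depends on the filter through $\sum b_j^2$ and not through $\sum b_j$.

*Proof of Theorem.* Put $d_n=\sqrt n$ in case (i) and $d_n=n^{3/2-\beta}$ in case (ii). We begin with three observations common to both cases.

First, (3.2) gives the identity

$$n(\widehat{SR}-SR)=\frac{S_n(y)}{\hat\sigma_y}+\frac{r_f\{S_n(y^2-\sigma_y^2)-nW_n^2\}}{\hat\sigma_y\sigma_y(\hat\sigma_y+\sigma_y)}.\tag{3.6}$$

By the ergodic theorem, $\hat\sigma_y\to\sigma_y$ almost surely. Since $r$ is an m.d. sequence, $\|S_n(y)\|\le\sigma\sqrt n\sum_j|b_j|$, and so $nW_n^2=O_p(1)$. We shall see in both cases that $\|S_n(y^2-\sigma_y^2)\|=O(d_n)$. Given this, (3.6) becomes

$$n(\widehat{SR}-SR)=\frac{S_n(y)}{\sigma_y}+\frac{r_f}{2\sigma_y^3}S_n(y^2-\sigma_y^2)+o_p(d_n).\tag{3.7}$$

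Second, square (3.1). The double series converges absolutely in $L^2$, because $\|r_sr_t\|\le\|r_0^2\|<\infty$. Grouping each product by its later time index gives

$$y_t^2-\sigma_y^2=\sum_{j\ge0}G^{(j)}_{t-j}+\sigma^2\sum_{j\ge0}b_j^2u_{t-j},\tag{3.8}$$

where

$$G_t^{(j)}=b_j^2v_t^2(\varepsilon_t^2-1)+2b_jr_t\sum_{h\ge1}b_{j+h}r_{t-h}.$$

Each $G^{(j)}$ is an m.d. sequence, since $\varepsilon_t$ is independent of $(v_t,\mathcal F_{t-1})$. Moreover, $\sum_j\|G_0^{(j)}\|\le\|r_0^2\|(\sum_j|b_j|)^2<\infty$.

Third, lags can be removed. Suppose that countably many stationary sequences $X^{(k)}$ satisfy $\|S_n(X^{(k)})\|\le c_kd_n$ for all $n$, with $\sum_kc_k<\infty$. Then, for any integers $\ell_k\ge0$,

$$\Big\|\sum_{t=1}^n\sum_k\big(X^{(k)}_{t-\ell_k}-X^{(k)}_t\big)\Big\|\le\sum_k2\min\big(c_kd_n,\ \ell_k\|X_0^{(k)}\|\big)=o(d_n).\tag{3.9}$$

The first bound in the minimum holds by stationarity. The second holds because at most $2\ell_k$ terms survive cancellation in the sum over $t$. The last step is dominated convergence, after division by $d_n\to\infty$.

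(i) By (2.3), $\sum_i\|D_0^{(i)}\|<\infty$. By (2.1), the last term of (3.8) equals $\sigma^2\sum_{i,j}b_j^2D^{(i)}_{t-i-j}$. Thus both $y_t$ and $y_t^2-\sigma_y^2$ are sums of lagged m.d. sequences with summable norms. Their partial sums are therefore $O(\sqrt n)$ in $L^2$, and (3.7) holds. Removing the lags by (3.9) gives $n(\widehat{SR}-SR)=S_n(\Delta)+o_p(\sqrt n)$, where

$$\Delta_t=\frac{\sum_jb_j}{\sigma_y}\,r_t+\frac{r_f}{2\sigma_y^3}\sum_jG_t^{(j)}+\frac{r_f}{2\sigma_y}\sum_iD_t^{(i)}.\tag{3.10}$$

This is a single m.d. sequence, so (C) gives (3.4).

(ii) The partial sums of $y_t$ and of $\sum_jG^{(j)}_{t-j}$ are $O(\sqrt n)=o(d_n)$ in $L^2$. By (2.6), we may apply (3.9) to $X^{(j)}=\sigma^2b_j^2u$. Then (3.8) gives $S_n(y^2-\sigma_y^2)=\sigma_y^2S_n(u)+o(d_n)$ in $L^2$. This is $O(d_n)$, so (3.7) holds and reads

$$n(\widehat{SR}-SR)=\frac{r_f}{2\sigma_y}S_n(u)+o_p(d_n).$$

Dividing by $d_n$ and using (2.6) gives (3.5). $\square$

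*Remark.* A finite variance of $\varepsilon_0$ is not enough for either part. Take $y_t=r_t$, and let $\varepsilon_0$ be symmetric with $P(\varepsilon_0^2>w)\sim cw^{-\alpha}$, where $c>0$ and $\alpha>1$ is so close to 1 that $d_n=o(n^{1/\alpha})$. Suppose that $n(\widehat{SR}-SR)=O_p(d_n)$. Then (3.6) gives $S_n(r^2-\sigma^2)=O_p(d_n)$. Subtracting the same sum formed with an independent copy $\{\varepsilon_t'\}$, we get $\sum_{t=1}^nv_t^2(\varepsilon_t^2-\varepsilon_t'^2)=O_p(d_n)$.

Given $\{v_t\}$, these summands are independent and symmetric. Lévy's inequality therefore gives $\max_{1\le t\le n}v_t^2|\varepsilon_t^2-\varepsilon_t'^2|=O_p(d_n)$. But $v_t\ge\delta$ for a positive proportion of the indices, by the ergodic theorem, and $nP(|\varepsilon_0^2-\varepsilon_0'^2|>Md_n)\to\infty$ for every $M>0$. This is a contradiction.

## References

[1] Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12** 788–792.

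[2] Breidt, F. J., Crato, N. and de Lima, P. (1998). The detection and estimation of long memory in stochastic volatility. *J. Econometrics* **83** 325–348.

[3] Hannan, E. J. (1979). The central limit theorem for time series regression. *Stochastic Process. Appl.* **9** 281–289.

[4] Harvey, A. C. (1998). Long memory in stochastic volatility. In *Forecasting Volatility in the Financial Markets* (J. Knight and S. Satchell, eds.). Butterworth-Heinemann, Oxford.

[5] Ho, H.-C. (2006). Estimation errors of the Sharpe ratio for long-memory stochastic volatility models. In *Time Series and Related Topics. IMS Lecture Notes Monogr. Ser.* **52** 165–172. arXiv:math/0702812.

[6] Ho, H.-C. and Hsing, T. (1997). Limit theorems for functionals of moving averages. *Ann. Probab.* **25** 1636–1669.

[7] Ibragimov, I. A. (1963). A central limit theorem for a class of dependent random variables. *Theory Probab. Appl.* **8** 83–89.

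[8] Lo, A. W. (2002). The statistics of Sharpe ratios. *Financial Analysts Journal* **58**(4) 36–52.

[9] Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. *Econometrica* **59** 347–370.

[10] Peligrad, M. and Utev, S. (2006). Invariance principle for stochastic processes with short memory. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 18–32. arXiv:math/0612707.

[11] Phillips, P. C. B. and Solo, V. (1992). Asymptotics for linear processes. *Ann. Statist.* **20** 971–1001.

[12] Surgailis, D. and Viano, M.-C. (2002). Long memory properties and covariance structure of the EGARCH model. *ESAIM Probab. Stat.* **6** 311–329.

[13] Wu, W. B. (2006). Unit root testing for functionals of linear processes. *Econometric Theory* **22** 1–14.
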